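# How Much Data Does It Take to Reduce Variance Without Changing Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ensembles are commonly said to lower variance while leaving bias alone. Domingos's definitions of bias and variance give this claim a meaning for any loss function. We ask how many independent examples are needed to achieve it for every learner trained on $m$ examples and for every distribution. For continuous losses on a compact label space that vanish only on correct predictions, we prove a dichotomy. If noise-free expected loss equals bias plus variance, $m+1$ examples are necessary and sufficient. Otherwise at least $2m$ are needed, whatever the method. The exact number is $2m+1$ for two-class costs and for absolute loss, $3m$ for zero-one loss with three or more classes, and $Km+1$ for squared loss on $K$ ordered classes. The nearest-neighbor rule witnesses all of these lower bounds. For two-class zero-one loss, a different learner shows that the factor of two persists when sufficiently small violations are allowed.

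**Keywords:** Loss functions, bias, variance, ensembles, nearest neighbor, lower bounds

## 1 Introduction

The usual account of why ensembles work comes from regression. Averaging models trained on different subsamples leaves the mean prediction where it was and shrinks the fluctuations around it. The subsamples may overlap almost completely, so a single spare example already lowers the variance of any learner that has some. Breiman (1996) carried the argument over to classification by considering votes among models trained on independent samples. Actual ensembles, however, must share one sample.

Domingos (2000) defined bias and variance for an arbitrary loss function, and showed that expected loss need not be their sum. His definitions let us ask whether the regression account extends to other losses. Can the variance be lowered on its own, and how much data does that take? We show that the answer depends on whether the decomposition is additive. For continuous losses on a compact label space that vanish only on correct predictions, the requirements are as follows, where $m$ is the base learner's training set size.

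| Loss | Examples needed |
|---|---|
| Any additive loss, such as squared loss on $[0,1]$ | exactly $m+1$ |
| Any non-additive loss | at least $2m$ |
| Two classes, any positive costs | exactly $2m+1$ |
| Absolute loss on $[0,1]$ | exactly $2m+1$ |
| Zero-one loss, $K\ge3$ classes | exactly $3m$ |
| Squared loss on $K$ ordered classes | exactly $Km+1$ |

These numbers are worst cases over learners, for a guarantee that holds under all distributions. The lower bounds cover every method, including methods tailored to the base learner. They are witnessed by the nearest-neighbor rule. With two classes and at most $2m$ examples, a method that never changes this rule's bias and never raises its variance is equivalent, in the absence of distance ties, to discarding the extra examples.

The results do not say that bagging is useless, since a change in bias can be small or favorable on a given problem. They say that, for non-additive losses, pure variance reduction is not available in general until the data is doubled.

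Section 2 gives the definitions and proves the dichotomy. Section 3 derives the exact thresholds, and Section 4 treats approximate guarantees. We close with related work and open questions.

## 2 A Dichotomy for General Losses

Let $\mathcal Y$ be a compact metric space with at least two points. Finite sets of classes are included. The loss $L(t,y)\ge0$ of predicting $y$ when the truth is $t$ is continuous, and is zero exactly when $t=y$.

Fix a test point. An *$m$-learner* is a measurable, possibly randomized rule that maps $m$ examples to a prediction at that point. When the examples are drawn independently from a distribution $P$, the prediction has a distribution $H=H(P)$ on $\mathcal Y$. For a function $w$ and a signed measure $H$, write

$$w(H)=\int w\,dH,\qquad R_H(t)=\int L(t,y)\,dH(y).$$

**Definition 1** (after Domingos, 2000). *A* main prediction *of $H$ is a minimizer $y_m$ of $R_H$. The* variance *is $V(H)=R_H(y_m)$. The* bias *is $L(y_*,y_m)$, where $y_*$ is the optimal prediction at the test point.*

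Domingos reverses the arguments of $L$ when defining $y_m$. This makes no difference for symmetric losses, and for two classes it only moves the decision threshold.

**Definition 2.** *$L$ is* additive *if $R_H(t)=L(t,y_m)+V(H)$ for every distribution $H$, every main prediction $y_m$ of $H$, and every $t$.*

This is the noise-free case of Domingos's decomposition with variance coefficient one. It forces main predictions to be unique. No loss on finitely many classes is additive, because some mixture of classes produces a tie.

**Definition 3.** *Let $h$ be an $m$-learner and $g$ an $n$-learner, with prediction distributions $H$ and $G$. Then $g$ is* safe *for $h$ if, for every $P$, each main prediction of $H$ is a main prediction of $G$ and $V(G)\le V(H)$. It is a* pure variance reduction *of $h$ if, in addition, $V(G)<V(H)$ whenever $V(H)>0$ and $H$ has a unique main prediction.*

Keeping the main prediction is necessary even if we only ask that bias never increase. At a test point of probability zero, $P$ does not constrain $y_*$. If $y_*=y_m$, any other main prediction has larger bias.

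**Definition 4.** *The* threshold *$n_L(m)$ is the least $n$ such that every $m$-learner has a pure variance reduction using $n$ examples. It is infinite if there is no such $n$.*

A learner can ignore examples, so in proving lower bounds we may increase $n$. In particular, we always take $n\ge m$.

Our upper bounds use an *overlapping pair* of predictions. Train $h$ on $m$ examples to get $A$. Replace a uniformly random set of $j$ of them by fresh examples, and train again with independent internal randomness to get $B$. This uses $m+j$ examples, and both predictions have distribution $H$. Unless stated otherwise, $j=1$. The next lemma is a form of the Efron–Stein (1981) inequality.

**Lemma 1.** *If a set of labels has probability $F$ under $H$, it contains exactly one of $A,B$ with probability at least $(2j/m)F(1-F)$.*

*Proof.* Let $f$ be the conditional probability of predicting in the set, given the training examples. Let $f=\sum_S f_S$ be its orthogonal (Hoeffding) decomposition, and let $J$ be the replaced positions. Both predictions lie in the set with probability

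$$\sum_S E[f_S^2]\Pr(S\cap J=\emptyset)\le F^2+(1-j/m)\operatorname{Var}(f)\le F-(j/m)F(1-F).$$

Subtract this from $F$ and double. □

Our lower bounds use the *nearest-neighbor rule*. An example consists of a distance in $(0,\infty)$ from the test point and a label in $\mathcal Y$. The rule predicts the label of the closest of its $m$ examples, taking the first in case of a tie.

A *list* is a finite set of examples with distinct distances, ordered from nearest to farthest. Let their labels be $c_1,\dots,c_k$ and their probabilities $p_1,\dots,p_k$. Put $T_i=p_i+\dots+p_k$ and $T_{k+1}=0$. Writing $\delta_c$ for the point mass at $c$, we have

$$H=\sum_{i=1}^k\left(T_i^m-T_{i+1}^m\right)\delta_{c_i}.\tag{1}$$

We regard $H$ as a *form* (a homogeneous polynomial) of degree $m$ in $p$, with measures as coefficients. For any $n$-learner, $G$ is a form of degree $n$. Its coefficients are positive measures whose masses are the multinomial coefficients. Define

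$$D=G-T_1^{\,n-m}H.$$

This form has total mass zero, and equals $G-H$ when $T_1=1$. Setting some of the $p_i$ to zero gives the corresponding forms for a sublist.

Conclusions about lists extend as follows.

> (∗) If $w$ is continuous and $w(D)=0$ on every list, then $w(G)=w(H)$ for every $P$ whose distance distribution has no atoms.

To see this, take the coefficient of $p_1\cdots p_n$ on a list of length $n$. It says that the expected values of $w$ under the two learners agree after averaging over orderings of the sample. Now integrate over the sample.

**Lemma 2.** *If $g$ is safe for nearest neighbor, then on every list $D$ has degree at most $n-m$ in $p_1$.*

*Proof.* If $k=1$, the variance is zero and $D=0$. Otherwise let $a=c_1$ and $p=(1-s,sq)$, where $q$ is a fixed positive probability vector, and let $s\to0$. By Equation 1, $V(H)\le R_H(a)=O(s^m)$, and any main prediction $y_s$ of $H$ tends to $a$. Safety gives $R_G(y_s)=O(s^m)$.

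Let $\gamma$ be the coefficient in $G$ of a monomial of degree $j<m$ in $p_2,\dots,p_k$. All the coefficients are positive measures, so $R_\gamma(y_s)=O(s^{m-j})$. Hence $R_\gamma(a)=0$, and $\gamma$ is concentrated on $a$.

Every monomial of $G-T_1^n\delta_a$ therefore has degree at least $m$ in $p_2,\dots,p_k$. By Equation 1 the same holds for $T_1^{n-m}H-T_1^n\delta_a$, and so for $D$. □

We can now describe what a safe method can do with less than twice the data.

**Theorem 1.** *Let $n<2m$, and let $g$ be safe for nearest neighbor. If $P$ is supported on a list, or its distance distribution has no atoms, then $R_G(t)-R_H(t)$ does not depend on $t$.*

*Proof.* By (∗) it suffices to consider a list. Fix its probabilities, with tail sums $T_i$, and call the resulting measures $H^\circ$ and $D^\circ$.

We may assume that $H^\circ$ has a unique main prediction $y^\circ$. Otherwise, add a nearest example of small probability, labeled with one of the main predictions. That prediction becomes unique, and the conclusion passes to the limit as the added probability tends to zero.

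Fix $a\in\mathcal Y$. We show that $R_{D^\circ}(a)=R_{D^\circ}(y^\circ)$.

*Step 1: distributions with the same prediction law.* Add two examples labeled $a$, one before the list and one after it. A distribution on the enlarged list is specified by its tail sums $1\ge\tau_1\ge\dots\ge\tau_{k+1}\ge0$. By Lemma 2,

$$D=\sum_{j=m}^nD_j(\tau),$$

with $D_j$ homogeneous of degree $j$ in $\tau_1,\dots,\tau_{k+1}$. For $0<\lambda\le1$ and $v\ge0$ with $\lambda^m(1+v)\le1$, take

$$\tau_i=\lambda\,(T_i^m+v)^{1/m},\qquad i=1,\dots,k+1.$$

Equation 1 shows that nearest neighbor then has prediction distribution

$$H_\lambda=\lambda^mH^\circ+(1-\lambda^m)\delta_a,$$

whatever the value of $v$. Write $G_{\lambda,v}$ for the prediction distribution of $g$, and $D_{\lambda,v}=G_{\lambda,v}-H_\lambda$. The original distribution corresponds to $\lambda=1$, $v=0$.

*Step 2: recovering $D^\circ$.* Fix a compact interval $\Lambda\subset(0,1)$, and $v_0>0$ with $\lambda^m(1+v_0)\le1$ on $\Lambda$. We claim that there is a constant $C$ such that

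$$|w(D^\circ)|\le C\sup_{0\le v\le v_0}|w(D_{\lambda,v})|\tag{2}$$

for every continuous $w$ and every $\lambda\in\Lambda$.

Let $\mathcal F_j$ be the span of the degree-$j$ monomials in the functions $(T_i^m+v)^{1/m}$. Its members are continuous on $[0,\infty)$ and analytic on $(0,\infty)$. For $v=s^m>1$, each has a convergent Laurent series in $s$ whose exponents are all congruent to $j$ modulo $m$.

Since $n<2m$, the integers $m,\dots,n$ are distinct modulo $m$. Suppose that $\sum_{j=m}^n f_j=0$ on $[0,v_0]$, with $f_j\in\mathcal F_j$. This identity extends to all $v>0$, and comparing Laurent series shows that every $f_j$ is zero. The sum of the spaces $\mathcal F_j$ is thus direct. It is finite-dimensional, so its projections are bounded in the supremum norm on $[0,v_0]$.

Now $w(D_{\lambda,v})=\sum_j\lambda^jf_j(v)$ for some $f_j\in\mathcal F_j$, and $w(D^\circ)=\sum_jf_j(0)$. Since $\lambda$ is bounded away from zero, Equation 2 follows.

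*Step 3: following the main prediction.* Let $y$ and $y'$ be main predictions of $H_\lambda$ and $H_{\lambda'}$, with $\lambda,\lambda'\in\Lambda$. Put $w=L(y,\cdot)-L(y',\cdot)$. By the definition of a main prediction and by safety,

$$w(H_\lambda)\le0\le w(H_{\lambda'}),\qquad w(G_{\lambda,v})\le0\le w(G_{\lambda',v}).$$

Both families of measures are Lipschitz in $\lambda$ in total variation, uniformly for $v\le v_0$. So $|w(H_\lambda)|$ and $|w(G_{\lambda,v})|$ are each at most a constant times $|\lambda-\lambda'|\,\|w\|_\infty$. Equation 2 gives

$$|R_{D^\circ}(y)-R_{D^\circ}(y')|\le C'\,|\lambda-\lambda'|\;\|L(y,\cdot)-L(y',\cdot)\|_\infty.\tag{3}$$

Taking $\lambda'=\lambda$ shows that $\psi(\lambda)=R_{D^\circ}(y)$ does not depend on which main prediction $y$ of $H_\lambda$ is used.

Every sequence $\lambda_i\to\lambda$ has a subsequence along which chosen main predictions converge, and their limit is a main prediction of $H_\lambda$. By Equation 3 and the uniform continuity of $L$, the difference quotients of $\psi$ tend to zero along this subsequence. Hence $\psi'=0$. As $\Lambda$ was arbitrary, $\psi$ is constant on $(0,1)$.

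The main predictions of $H_\lambda$ tend to $a$ as $\lambda\to0$ and to $y^\circ$ as $\lambda\to1$. Therefore $R_{D^\circ}(a)=R_{D^\circ}(y^\circ)$. □

Below $2m$ examples, then, a safe method can only remove a part of the loss that is the same for every true label. Additive losses are those for which all of the variance is of this kind.

**Theorem 2.** *If $L$ is additive, then $n_L(m)=m+1$. Otherwise $n_L(m)\ge2m$.*

*Proof.* First, $n_L(m)>m$ for every loss. If $n=m$ and $g$ is safe for nearest neighbor, Lemma 2 says that $D$ never involves $p_1$. Applying this to the sublist formed by the variables of any monomial shows that $D=0$. So $g$ fails to lower the variance on lists. Some of these have positive variance and a unique main prediction, by the perturbation used in Theorem 1.

Suppose that $L$ is additive. Form an overlapping pair, and output the main prediction $\hat y$ of $U=(\delta_A+\delta_B)/2$. Taking expectations in $R_U(t)=L(t,\hat y)+V(U)$ gives

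$$R_H(t)=R_G(t)+E[V(U)].$$

Thus $G$ and $H$ have the same main prediction. If $V(H)>0$, Lemma 1 gives $\Pr(A\ne B)>0$, so $E[V(U)]>0$. Hence $n_L(m)=m+1$.

Finally, suppose that nearest neighbor has a pure variance reduction with $n<2m$. We show that $L$ is additive. Let $H$ be any distribution with a unique main prediction $y_m$. The distributions $H'$ for which $R_{H'}-R_H$ is constant form a weakly compact set. All of them have the unique main prediction $y_m$. Choose one, $H^*$, of least variance.

Let distances be uniform on $(0,1)$, with labels drawn independently from $H^*$. Nearest neighbor then has prediction distribution $H^*$. By Theorem 1, $G$ belongs to the same compact set, so $V(G)\ge V(H^*)$. Definition 3 forces $V(H^*)=0$, that is, $H^*=\delta_{y_m}$. Hence $R_H(t)-L(t,y_m)$ is constant, and setting $t=y_m$ shows that the constant is $V(H)$.

If $y_m$ is one of several main predictions, apply this conclusion to $(1-\eta)H+\eta\delta_{y_m}$ and let $\eta\to0$. □

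Theorem 2 uses neither convexity nor differentiability. For any fixed $m\ge2$, it characterizes the additive losses as those for which one spare example always suffices.

## 3 Exact Thresholds

For finitely many classes, preserving the main prediction imposes a divisibility condition on $D$. Call two classes *adjacent* if they are the only main predictions of some distribution with full support. Call a list *rich* if every ordered pair of distinct classes occurs at least twice in consecutive positions. Every list is a sublist of a rich one.

In all the lower-bound arguments of this section, $g$ is safe for nearest neighbor. Only safety on lists is used.

**Lemma 3.** *On a rich list, $w(H)$ is irreducible over $\mathbb C$ for every nonconstant $w$, and nonproportional functions give nonproportional forms. If $a,b$ are adjacent and $w=L(a,\cdot)-L(b,\cdot)$, then $w(H)$ divides $w(D)$.*

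*Proof.* In the linear coordinates $T_i$,

$$w(H)=w(c_1)T_1^m+\sum_{i=2}^k\big(w(c_i)-w(c_{i-1})\big)T_i^m.$$

At least three coefficients are nonzero. In the variables that occur, the form defines a smooth projective hypersurface of positive dimension, so it is irreducible. The map $w\mapsto w(H)$ is linear and injective, which gives the second assertion.

By Equation 1, every distribution with full support equals $H$ at some positive $p$. Choose $p$ so that the main predictions are exactly $a$ and $b$. At nearby real zeros of $w(H)$, both remain main predictions. Safety gives $w(G)=0$ there, and hence $w(D)=0$.

The gradient of $w(H)$ at $p$ is nonzero. Its complex zero set is therefore locally the graph of an analytic function that is real on real arguments. By the identity theorem, $w(D)$ vanishes on an open piece of this irreducible hypersurface. So $w(H)$ divides $w(D)$. □

**Lemma 4.** *Let $n=(r+1)m$, and let $w_1,\dots,w_r$ be nonzero at every class. If $\prod_jw_j(H)$ divides $w(D)$ on a list, then $w(D)=0$ on that list.*

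*Proof.* Otherwise the quotient is a nonzero form of degree $m$. Restrict to the sublist formed by the variables of one of its monomials. There the quotient has positive degree in $p_1$, and $\prod_jw_j(H)$ has degree $rm=n-m$ in $p_1$. This contradicts Lemma 2. □

We start with two classes, where Theorem 2 turns out to be sharp to within one example.

**Theorem 3.** *For two classes with any positive misclassification costs, $n_L(m)=2m+1$. If $n\le2m$, every learner that is safe for nearest neighbor has $G=H$ on all lists and under all atomless distance distributions.*

*Proof.* For the lower bound take $n=2m$ and $w=L(0,\cdot)-L(1,\cdot)$. Lemmas 3 and 4 give $w(D)=0$. Since $D$ also has total mass zero, $D=0$. Now apply (∗).

For the upper bound, let $F=H(\{1\})$. Class 1 is a main prediction exactly when

$$F\ge c,\qquad c=\frac{L(1,0)}{L(1,0)+L(0,1)}.$$

Form an overlapping pair $A,B$, and obtain a third prediction $C$ from $m$ fresh examples. If $A=B$, output their common value. Otherwise output 1 with probability $\frac12+\kappa(C-c)$, where $\kappa=1/(2\max\{c,1-c\})$. With $d=\Pr(A\ne B)$, the independence of $C$ gives

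$$G(\{1\})-c=(1+\kappa d)(F-c).\tag{4}$$

The main predictions are unchanged, and the probability of a unique main prediction does not decrease. By Lemma 1 it increases whenever $F\notin\{0,c,1\}$. □

Under zero-one loss, this ensemble is a majority of three. Two voters share all but one example, and the tie-breaker is independent of both.

**Theorem 4.** *For absolute loss on $[0,1]$, $n_L(m)=2m+1$.*

*Proof.* Output the median of the same three predictions. Equation 4, with $c=\frac12$ and $\kappa=1$, applies to the probability of each half-line. So all medians are preserved. If $F$ is the distribution function of $H$, then

$$V(H)=\int_0^1\min\{F(s),1-F(s)\}\,ds.$$

The integrand never increases, and it decreases wherever $F(s)\notin\{0,\frac12,1\}$. These points have positive measure when $V(H)>0$ and the median is unique.

For the lower bound, take any list whose set of labels is $\{0,1\}$. Choose a positive $p$ with $H=(\delta_0+\delta_1)/2$. Both 0 and 1 must be medians of $G$, so $G$ is concentrated on $\{0,1\}$. Its coefficients are positive measures, so this holds for all $p$. On such lists $g$ is therefore a safe two-class learner, and the lower bound of Theorem 3 applies. □

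With a third class, sharing examples no longer saves anything.

**Theorem 5.** *For zero-one loss with $K\ge3$ classes, $n_L(m)=3m$. If $n<3m$, every learner that is safe for nearest neighbor has $G=H$ on every list that omits a class.*

*Proof.* Write $H_a$, $G_a$ and $D_a$ for the masses of class $a$. Given three independent predictions, output $A$ if $A=B$, and $C$ otherwise. With $\sigma=\sum_bH_b^2$, this gives

$$G_a=H_a(1+H_a-\sigma).$$

The order of the class probabilities is preserved. Also $\max_aH_a\ge\sigma$, with equality only when $H$ is uniform on its support. This proves the upper bound.

Now let $n<3m$, and work on a rich list. All pairs of classes are adjacent, so $H_a-H_b$ divides $D_a-D_b$.

Interpolate the points $(H_a,D_a)$ by a polynomial in a variable $X$, of degree less than $K$, over the field of rational functions in $p$. By Cramer's rule, each coefficient is a determinant divided by $\prod_{a<b}(H_b-H_a)$. Rows $a$ and $b$ of that determinant agree modulo $H_a-H_b$. These factors are irreducible and pairwise nonproportional, so every coefficient is a polynomial in $p$. The coefficient of $X^j$ is homogeneous of degree $n-jm$, and so vanishes for $j\ge3$. Thus

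$$D_a=\alpha+\beta H_a+SH_a^2,\tag{5}$$

where $\alpha,\beta,S$ are forms of degrees $n$, $n-m$ and $n-2m$ that do not depend on $a$. A form of negative degree is zero.

Restrict to a sublist that contains $r\ge2$ classes and omits a class $c$. Choose a positive $p$ that makes $H$ uniform on those $r$ classes. Safety requires each of them to have probability at least $1/r$ under $G$. So $G_c=0$ at $p$, and hence identically on the sublist. Equation 5 for class $c$ gives $\alpha=0$. Summing Equation 5 over all classes then gives

$$\beta T_1^m+S\sum_aH_a^2=0.$$

For any class $b\ne c_1$ in the sublist, $H_b$ is a nonzero real form in $T_2,\dots,T_k$. Hence $T_1$ does not divide $\sum_aH_a^2$, and $T_1^m$ must divide $S$. Since $\deg S<m$, we obtain $S=0$ and $\beta=0$.

Thus $\alpha$, $\beta$ and $S$ vanish on every sublist that omits a class, the single-class sublists being covered by further restriction. □

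When every class is present, some improvement may be possible sooner. How soon depends on the number of classes.

**Theorem 6.** *Under zero-one loss with $K\ge3$ classes, there is an $n$-learner that is safe for nearest neighbor and lowers its variance for at least one distribution on a list if and only if $n\ge\min\{3m,\,2m+K-1\}$.*

*Proof.* Suppose that $n$ is below this value, and use Equation 5. A monomial of $S$ has fewer than $K$ variables, so its sublist omits a class. Hence $S=0$. Since $\sum_aD_a=0$,

$$D_a=\beta\,(H_a-T_1^m/K).$$

The variance does not increase, so $\beta\ge0$ at probability vectors where $H$ is not uniform. By continuity, $\beta\ge0$ at all probability vectors.

Suppose that $\beta\ne0$, and pass to a minimal sublist on which it is nonzero. That sublist contains all the classes, and every monomial of $\beta$ involves all of its variables. Let $c$ be the last class to appear, and let $j\ge K$ be its first position. When $T_1=1$, the inequality $G_c\ge0$ gives

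$$\beta\,(1/K-H_c)\le H_c\le T_j^m.$$

Scaling $p_j,\dots,p_k$ by $s\to0$ therefore makes $\beta=O(s^m)$. So each monomial of $\beta$ has degree at least $m$ in these variables, as well as positive degree in each of $p_1,\dots,p_{j-1}$. This gives $n-m\ge m+K-1$, a contradiction.

Conversely, Theorem 5 covers $n\ge3m$. If $n\ge2m+K-1$, let $u_a$ be the fraction of the $m$-subsets of the first $m+K-1$ examples that predict $a$. Let $\eta=\min_au_a$, and obtain $C$ from $m$ fresh examples. Output $a$ with probability $u_a-\eta+K\eta\mathbf 1[C=a]$. Then

$$G_a-1/K=(1+K\,E[\eta])(H_a-1/K),$$

so this learner is safe. On a list of $K$ differently labeled examples with positive probabilities, $\eta>0$ when the first $K-1$ examples are drawn once each and the last is drawn $m$ times. Thus $E[\eta]>0$, and the variance falls unless $H$ is uniform. □

For general multiclass costs, no fixed multiple of $m$ suffices.

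**Theorem 7.** *For $L(t,y)=(t-y)^2$ on the classes $\{0,\dots,K-1\}$, with $K\ge2$, $n_L(m)=Km+1$.*

*Proof.* The main predictions are the classes nearest to the mean of $H$. So $j$ and $j+1$ are adjacent, and $L(j,\cdot)-L(j+1,\cdot)$ is proportional to $w_j(y)=y-j-\frac12$.

Take $n=Km$. Since $D$ has total mass zero, $w_j(D)$ is the same form for all $j=0,\dots,K-2$. By Lemma 3 it is divisible by $\prod_jw_j(H)$, and by Lemma 4 it is zero. So $G$ and $H$ have the same mean. For $H=\frac34\delta_0+\frac14\delta_1$, the inequality $y^2\ge y$ gives $V(G)\ge\frac14=V(H)$. Hence $n_L(m)>Km$.

With $Km+1$ examples, form an overlapping pair $A,B$ and further independent predictions $C_0,\dots,C_{K-2}$. Let $\mu$ be the mean of $H$, and put

$$Y=\prod_j\left(C_j-j-\tfrac12\right),\qquad Q=E[Y]=\prod_j\left(\mu-j-\tfrac12\right).$$

Let $s_j=(-1)^{K-2-j}$ and $\varepsilon=K^{-K-2}/16$. Choose between the following steps with a fair coin.

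1. If $|A-C_0|\ge2$, move each of these two values one unit toward the other. In either case, output one of the two at random.
2. If $\{A,B\}=\{j,j+1\}$ for some $j$, output $j+1$ with probability $\frac12+\varepsilon s_jY$, and $j$ otherwise. If there is no such $j$, output one of $A,B$ at random.

Let $\rho=\Pr(|A-C_0|\ge2)$ and $d_j=\Pr(\{A,B\}=\{j,j+1\})$. Allowing for the coin, the first step preserves the mean and lowers the second moment about any point by at least $\rho/2$. The second step moves a signed mass $\varepsilon s_jd_jQ/2$ from $j$ to $j+1$.

Since $|Q|\le K^K|\mu-j-\frac12|$ for each $j$, the sign of every $\mu-j-\frac12$ is preserved. The main predictions are therefore unchanged. Let $i$ be one of them.

The move from $j$ to $j+1$ changes the variance by

$$(2j+1-2i)\,\varepsilon s_jd_jQ/2.$$

For $j\in\{i-1,i\}$, the choice of $s_j$ makes this nonpositive. It is negative if $i$ is unique and $d_j>0$.

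To bound the other moves, note that $\mu\le i+\frac12$ implies $\Pr(A\le i)\ge1/(2K)$. Hence $\rho\ge\Pr(A\ge i+2)/K$, and $\sum_{j>i}d_j\le2K\rho$. By symmetry, $\sum_{j<i-1}d_j\le2K\rho$. Together these moves add at most $4\varepsilon K^{K+2}\rho=\rho/4$.

So the variance never rises, and it falls if $\rho>0$. If $\rho=0$ and $V(H)>0$, the support of $H$ is a pair $\{j,j+1\}$ containing $i$. Lemma 1 gives $d_j>0$, so the variance falls if $i$ is unique. □

## 4 Approximate Guarantees

The preceding lower bounds require exact safety. We now show that, for two-class zero-one loss, the factor of two remains when sufficiently small violations are allowed, with a tolerance that does not shrink as $m$ grows.

Above that factor the gain is uniform in $m$. With $n=2m+j$ and $1\le j\le m$, Equation 4 and Lemma 1 give every learner a safe ensemble satisfying

$$V(G)\le V-\frac jm\,V(1-V)(1-2V),\qquad V=V(H).\tag{6}$$

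For the other direction, let an example consist of two independent measurements. One is normal with mean $\theta/\sqrt m$ and variance one, and the other is Poisson with mean $b/m$. Here $\theta\in\mathbb R$ and $b\ge0$. Let $h$ predict class 1 exactly when the normal measurements have a positive sum and all the Poisson measurements are zero. With $\Phi$ the standard normal distribution function, $h$ predicts class 1 with probability

$$F(\theta,b)=\Phi(\theta)e^{-b}.$$

We use two standard facts about entire functions bounded by $Ce^{C|z|^2}$ for some $C$ (see Levin, 1996). A quotient of two such functions, if entire, obeys a bound of the same kind. Also, for any such function $q\not\equiv0$, the indicator

$$I(\varphi)=\limsup_{s\to\infty}s^{-2}\log|q(se^{i\varphi})|$$

satisfies $I(\varphi)+I(\varphi+\pi/2)\ge0$.

**Theorem 8.** *Fix $1\le r<2$, a compact set $\Theta$ of parameters, and $\delta>0$. There is an $\varepsilon>0$, independent of $m$, with the following property. Suppose that an $n$-learner with $n\le rm$ keeps the main prediction of $h$ whenever $|F-\frac12|\ge\varepsilon$, and has $V(G)\le V(H)+\varepsilon$ for all $(\theta,b)$. Then $V(G)\ge V(H)-\delta$ throughout $\Theta$.*

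*Proof.* Let $Z\sim N(\theta\sqrt r,1)$ and $M\sim\mathrm{Poisson}(rb)$ be independent. The sufficient statistics of $n\le rm$ examples can be simulated from $(Z,M)$ by rescaling, adding noise and thinning. So the $n$-learner predicts class 1 with probability $\Gamma(\theta,b)=E[\phi(Z,M)]$, for some $\phi$ with values in $[0,1]$. This function extends to an entire function of both parameters, with

$$|\Gamma(\theta,b)|\le\exp\left(\tfrac r2(\operatorname{Im}\theta)^2+r(|b|-\operatorname{Re}b)\right).\tag{7}$$

Suppose that the theorem fails along a sequence $\varepsilon\to0$. A subsequence of the functions $\phi$ converges weak-∗. By Equation 7, the corresponding functions $\Gamma$ converge locally uniformly. Their limit has the same form and differs from $F$ somewhere on $\Theta$. It satisfies $\Gamma\le F$ where $F<\frac12$, and $\Gamma\ge F$ where $F>\frac12$. We obtain a contradiction by showing that $\Delta=\Gamma-F$ is zero.

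By continuity, $\Delta(\theta,\log(2\Phi(\theta)))=0$ for $\theta>0$. The entire function $\Phi$ has a zero. Otherwise Hadamard's factorization would make it the exponential of a polynomial of degree at most two, contrary to its limits on the real line. Its zeros are simple, because $\Phi'$ never vanishes.

Continue the identity along paths that avoid these zeros. Circling a zero changes the logarithm by $2\pi i$, so every branch is reached. Thus $\Delta(\theta,b)=0$ at all complex points with $2\Phi(\theta)=e^b$.

Fix a real $b\ge0$. The zeros of $\Phi-e^b/2$ are simple, so

$$q(\theta)=\frac{\Delta(\theta,b)}{\Phi(\theta)-e^b/2}$$

is entire and bounded by $Ce^{C|\theta|^2}$.

For real $\theta<0$, we have $0\le\Gamma\le F\le e^{-\theta^2/2}$, and the denominator tends to $-e^b/2$ as $\theta\to-\infty$. So $I(\pi)\le-\frac12$. On the imaginary axis,

$$\Phi(is)=\frac12+\frac{i}{\sqrt{2\pi}}\int_0^se^{u^2/2}\,du,$$

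so Equation 7 gives $I(\pi/2)\le(r-1)/2$.

The two bounds sum to $(r-2)/2<0$. Hence $q\equiv0$ for every $b\ge0$, and $\Delta=0$. □

Together, Equation 6 and Theorem 8 locate a transition at $n/m=2$. Above it, every learner with $0<V<\frac12$ gains an amount that does not depend on $m$, with no violation of safety. At any fixed ratio below it, the gain that can be guaranteed tends to zero with the violation allowed, uniformly in $m$.

## 5 Related Work

Variance reduction at a fixed mean goes back to the theory of U-statistics (Halmos, 1946; Hoeffding, 1948). Su et al. (2026) give a recent exact treatment of subsampled ensembles under squared loss. Pfau (2025) gives the additive decomposition for Bregman divergences. Adlam et al. (2022) and Wood et al. (2023) study the corresponding bias-preserving averages, and the ensemble in the additive half of Theorem 2 is of this known kind. Heskes (2025) shows, under regularity conditions, that a full additive decomposition including noise characterizes Bregman divergences up to a change of variables. Theorem 2 shows that additivity is also necessary for general variance reduction with less than twice the data.

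In classification, Breiman (1996) analyzed voting over independent samples and observed that nearest neighbor gains little from bagging. It is well known that independent binary votes preserve the modal prediction; Nikolaou (2026) gives a recent statement. The three-voter rule in Theorem 5 is likewise standard. Bühlmann and Yu (2002) and Buja and Stuetzle (2006) analyze bagging for particular families of estimators. Hall and Samworth (2005) show how the resampling fraction governs bagged nearest neighbor. Soloff et al. (2023) prove that bagging stabilizes any learner with bounded output. These results concern specified aggregation methods, whereas our lower bounds range over all methods.

Translating an exact probability constraint into divisibility of analytic functions follows Linnik's (1968) approach to similar tests. McCormack (2025) relates the sample size of unbiased multinomial tests to the degrees of separating polynomials. The last step of Theorem 8 is a version of the argument behind Hardy's (1933) uncertainty principle. We know of no earlier form of the dichotomy, or of the thresholds in Section 3.

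## 6 Future Work

Let $d=n_L(1)$. Training on disjoint samples gives $n_L(m)\le dm$. In every case determined here, $n_L(m)$ is either $(d-1)m+1$ or $dm$. We do not know whether $n_L(m)>(d-1)m$ for every finite cost matrix, nor whether $2m$ can always be replaced by $2m+1$ in Theorem 2.

The main limitation of Theorem 8 is that its tolerance comes from compactness and is not explicit. It also covers only two-class zero-one loss, and does not apply to nearest neighbor. Quantitative versions would show how much bias must be risked for a given reduction in variance. It would also be useful to know how the thresholds change when only smooth distributions are admitted.

## 7 Conclusion

We studied the data needed to lower the variance of an arbitrary learner while preserving its bias under every distribution. Among continuous losses on compact label spaces that vanish only on correct predictions, the additive ones require a single extra example, and all others require at least twice the training set. For the classification losses analyzed by Domingos, the exact requirement is $2m+1$ examples with two classes and $3m$ for zero-one loss with more. Whether a loss decomposes additively therefore determines whether variance can always be reduced on its own with little extra data.
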